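# ADAPTIVE ESTIMATION OF DISTRIBUTION DENSITY IN GENERAL ORTHONORMAL BASES

Claude

*Autonomous unpublished manuscript*

We study the estimation of a density whose smoothness is given by the errors of its approximation in an orthonormal basis. Under one condition on the basis, we find the exact asymptotics of the local minimax mean-square risk and construct an estimator that attains it without knowledge of the smoothness. The Fisher information matrix need not be nearly diagonal. The condition is also necessary for the risk formula. It holds for the orthogonal polynomials of every almost everywhere positive weight on a cube of any dimension, and then the approximation errors may tend to zero at any rate. We also determine how far adaptivity is compatible with efficiency in parametric submodels.

*Key words and phrases:* adaptive estimation, local minimax risk, orthogonal polynomials, Fisher information matrix, van Trees inequality.

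**1. Introduction.** A minimax estimator is tuned to a class of densities that is seldom known, so one looks for a single estimator that is minimax for many classes. When the classes are described through an orthonormal basis, the attainable accuracy depends on the Fisher information matrix in that basis. It may also depend on whether combinations of basis functions can be added to a density without making it negative. The usual assumptions remove both difficulties, since they make the matrix nearly diagonal and the perturbations uniformly small. We work without them.

Let $(K,\mu)$ be a probability space, and let $X_1,\dots,X_N$ be independent observations with a distribution density (d.d.) $f$ with respect to $\mu$. Write $\|\cdot\|$ for the norm of $L_2=L_2(K,\mu)$. For an estimator $\hat f$ and a set $W=W(N)$ of d.d.'s, put
$$\delta(\hat f,W)=\sup_{f\in W}\mathbf E_f\|\hat f-f\|^2,\qquad \delta(W)=\inf_{\hat f}\delta(\hat f,W).$$

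**Definition 1.** We call $f^*$ asymptotically minimax on $W$ if $\delta(f^*,W)\sim\delta(W)$ as $N\to\infty$.

**Definition 2.** We call $f^*$ adaptive for a family of sets if it is asymptotically minimax on each of them.

Let $\{u_k\}_0^\infty$ be an orthonormal basis of $L_2$ with $u_0\equiv1$. Each $u_k$ is bounded, but no common bound is assumed. Let $c_k(f)$ be the Fourier coefficients and $(f)_k=\sum_{j\le k}c_j(f)u_j$. Fix $C_1>1$. For a nonincreasing sequence $b=\{b_k\}_1^\infty$ and numbers $\varepsilon_N\to0$, define
$$W_b=\Big\{f:\ 0\le f\le C_1,\ \int f\,d\mu=1,\ \|f-(f)_{k-1}\|^2\le b_k\ \text{ for all }k\ge1\Big\},$$
$$W_{g,b}=\{f\in W_b:\ \|f-g\|^2\le\varepsilon_N\},$$
$$W_b^\circ=\{g:\ 1+\lambda(g-1)\in W_b\text{ for some }\lambda>1,\ \ \|g-(g)_k\|_\infty\to0\}.$$
These are the classes of Rudzkis and Radavičius [18].

Exact asymptotics of the minimax risk go back to Pinsker [14] and, for densities, to Efromovich and Pinsker [6]. Adaptive estimators in the Fourier setting were given in [4], [10], [17]. In that setting Efromovich [5] covered Sobolev classes of every positive order together with classes of infinitely differentiable densities. His estimator is also rate optimal for densities with bounded spectrum. The recent paper [11] on weighted polynomials concerns rates. Local minimax estimation for known $b$ was studied in [15] and [16]. According to the account in [18], the estimator of [16] uses the Fisher information matrix and is efficient in both parametric and nonparametric cases.

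The closest work is [18]. For the Jacobi weight $(1-x)^\beta(1+x)^\gamma$ it bounds the risk of a data-driven estimator for positive sequences $b$ with
$$\lim_{l\to\infty}\sup_k b_{kl}/b_k=0.\tag{1}$$
It proves adaptivity if, in addition, $q=\max(\beta,\gamma)+\frac12\ge0$ and $b_k=o(k^{-2q}/\ln k)$. There is a version for differentiable bases with nearly banded multiplication matrices, under a growth restriction linking the basis to $b$. More general bases, and adaptation to parametric and nonparametric cases together, are left there for later work.

We treat both questions. Theorems 1 and 2 give adaptivity under a condition on the basis that involves no differentiability, bandedness or convergence of variances. Theorem 4 shows that the risk formula fails whenever this condition does. For polynomials, Theorem 3 replaces the Jacobi weight by an arbitrary a.e. positive weight in any dimension and removes both restrictions on $b$. Theorem 5 deals with the parametric case. The statements are in Section 2 and the proofs in Section 3.

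*General notation.* We identify $V_n=\operatorname{span}\{u_1,\dots,u_n\}$ with $\mathbf R^n$ and put
$$\mathbf u=(u_1,\dots,u_n)^\top,\qquad U_n=\{p\in V_n:\|p\|_\infty\le1\},\qquad \kappa_n=\frac1n\sum_{j=1}^nu_j^2,$$
$$T_n(h)=\int\mathbf u\mathbf u^\top h\,d\mu,\qquad \Gamma_n(g)=T_n(1/g)^{-1}.$$
Thus $\Gamma_n(g)$ is the inverse Fisher information matrix. The projection onto the closed span of $\{u_j,\ j\ge k\}$ is $Q_k$, and dist is the distance in $L_2$. The operator, Hilbert–Schmidt and trace norms are $|A|$, $|A|_2$ and $|A|_1$. Symmetric matrices are ordered as quadratic forms. Constants $C$ do not depend on $N$ or on $f\in W_{g,b}$, and all $o(\cdot)$ terms are uniform in such $f$.

**2. Main results.** Let $\mathcal B_*$ consist of all positive nonincreasing sequences tending to zero, and let $\mathcal B$ consist of those satisfying (1). For $b\in\mathcal B_*$ put $M=M(b,N)=\max\{k:b_k\ge k/N\}$. Then
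$$M\to\infty,\qquad M/N\to0,\qquad b_{M+1}\le2M/N.$$

Let $G_n=n^{-1/2}\sum_{j=1}^n\xi_ju_j$, where the $\xi_j$ are independent standard normal variables, and put $e_n(t)=\mathbf E\operatorname{dist}^2(G_n,tU_n)$. Our condition on the basis says that a typical element of $V_n$ is close in $L_2$ to a bounded element of $V_n$:

**(A)** $\displaystyle\lim_{t\to\infty}\limsup_{n\to\infty}e_n(t)=0$.

The next condition is needed only when (1) fails. It always holds for $g\equiv1$.

**(B)** $\displaystyle\sum_{i=1}^n\|Q_{n+1}(gu_i)\|^2=o(n)$ as $n\to\infty$.

We call a pair $(g,b)$ *regular* if $b\in\mathcal B_*$, $g\in W_b^\circ$, and at least one of (1) and (B) holds.

For $n\times n$ matrices $A$, $S\ge0$ and $\Gamma>0$, define
$$\Psi(A,S,\Gamma)=\operatorname{tr}(I-A)S(I-A)^\top+N^{-1}\operatorname{tr}A\Gamma A^\top,$$
$$\phi(S,\Gamma)=\min_A\Psi(A,S,\Gamma)=\operatorname{tr}\big[S(I+NS^{1/2}\Gamma^{-1}S^{1/2})^{-1}\big].\tag{2}$$
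Let $\mathcal S_n(b)$ be the set of $S\ge0$ with $\sum_{j=k}^nS_{jj}\le b_k$ for all $k\le n$, and put
$$\Phi_n(\Gamma,b)=\sup_{S\in\mathcal S_n(b)}\phi(S,\Gamma),\qquad \Delta(g,b)=\sup_n\Phi_n(\Gamma_n(g),b).$$
Functionals of this form are familiar from minimax linear regression [13], [12].

**Theorem 1.** *Let* (A) *hold, let $(g,b)$ be regular, and let $M/N=o(\varepsilon_N)$. Then*
$$\delta(W_{g,b})\sim\Delta(g,b)\asymp M/N.$$

Our main result is that one estimator attains all these risks.

**Theorem 2.** *Let* (A) *hold. The estimator $f^*$ constructed below does not depend on $g$, $b$, $C_1$ or $\varepsilon_N$, and for every regular pair it satisfies*
$$\delta(f^*,W_{g,b})\le\Delta(g,b)(1+o(1)).$$

**Corollary 1.** *Under* (A)*, $f^*$ is adaptive for the family of all $W_{g,b}$ with $(g,b)$ regular and $M/N=o(\varepsilon_N)$.*

For polynomials the conditions hold automatically, and the risk is expressed by the scalar functional
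$$\Delta_0(a,b)=\sup\Big\{\sum_{j\ge1}\frac{as_j}{Ns_j+a}:\ s_j\ge0,\ \sum_{j\ge k}s_j\le b_k\text{ for all }k\Big\}.$$

**Theorem 3.** *Let $K=[-1,1]^d$, and let the absolutely continuous part of $\mu$ have an a.e. positive density. Let the $u_k$ be orthonormal polynomials, listed by nondecreasing total degree, such that those of degree at most $l$ span all polynomials of degree at most $l$, for each $l$. Then* (A) *holds, and every pair with $b\in\mathcal B_*$ and $g\in W_b^\circ$ is regular. If $M/N=o(\varepsilon_N)$, then*
$$\delta(f^*,W_{g,b})\sim\delta(W_{g,b})\sim\Delta(g,b)\sim\Delta_0(a_g,b),\qquad a_g=\int_K\frac{g(x)\,dx}{\pi^d\prod_i\sqrt{1-x_i^2}}.$$

**Remark 1.** Rearranging $s$ in nonincreasing order preserves the constraints and the value in $\Delta_0$. The tails of $s$ then lie below the greatest convex minorant of $b$. Concavity and summation by parts show that the decrements of this minorant attain the supremum. So for $d=1$ the quantity $\Delta_0(a_g,b)$ is the constant of [18], and Theorem 2 and Corollary 1 of [18] are special cases of the results above. We do not claim that the hypotheses of [18, Theorem 3] imply (A).

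**Remark 2.** In general the matrix functional does not reduce to the scalar one. List the Chebyshev polynomials of even degree in their natural order, and insert those of odd degree at positions of density zero. Let $b_k=e^{-k}$ and $g=1+\epsilon x$ with small $\epsilon>0$. Then (A) holds and $\int u_k^2g\,d\mu=1$ for all $k$, but
$$\Delta(g,b)\le(1-\epsilon^2/2+o(1))\,\Delta_0(1,b).$$

**Construction of the adaptive estimator.** Let $D_0$ consist of the last $\lceil\sqrt N\rceil$ indices of the sample. For $1\le j\le\lceil\log_2N\rceil$, let $D_j$ consist of the first $\lfloor N/(2j)\rfloor$ indices. The use of nested subsamples comes from [18]. The selection in step 4 follows the pattern of pairwise comparisons in [2].

1) Compute from $D_0$ the projection estimator $\hat g$ with $\lfloor N^{1/4}\rfloor$ empirical Fourier coefficients.

2) A *label* $\alpha$ of level $j=j(\alpha)$ consists of positive integers $n\le2^j$ and $r\le j$, one of the two options below, and a nonincreasing sequence $\tilde b_1,\dots,\tilde b_n$ with values in
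$$\{N^{-1}(1+1/j)^i:\ i=0,\dots,2j^2\}\cup\{\infty\}.\tag{3}$$
Let $h$ be $\hat g$ truncated to $[1/r,r]$. The two options are
$$w=1/h,\quad\Gamma=\Gamma_n(h)\qquad\text{and}\qquad w=1,\quad\Gamma=T_n(h).$$

3) Using the $N_j$ observations outside $D_0\cup D_j$, form
$$Y=T_n(w)^{-1}\Big(\frac1{N_j}\sum_tw(X_t)\mathbf u(X_t)-\int w\mathbf u\,d\mu\Big).\tag{4}$$
Let $A$ minimize $\sup_{S\in\mathcal S_n(\tilde b)}\Psi(A,S,\Gamma)$ subject to $|A|\le r$. Let $f_\alpha$ be the function $1+\mathbf u^\top AY$ truncated to $[0,j]$.

4) Put $\pi_\alpha=j(\alpha)^{10}/N$. For two labels, with $j=\max(j(\alpha),j(\alpha'))$, put
$$\mathcal T(\alpha,\alpha')=\|f_\alpha\|^2-\|f_{\alpha'}\|^2-\frac2{|D_j|}\sum_{t\in D_j}(f_\alpha-f_{\alpha'})(X_t)+\pi_\alpha-\pi_{\alpha'}.$$
Finally, $f^*=f_{\hat\alpha}$, where $\hat\alpha$ minimizes $\max_{\alpha'}\mathcal T(\alpha,\alpha')$.

**Limits of generalization.** Every pair $(1,b)$ with $b\in\mathcal B_*$ is regular. Hence the next result shows that the conclusion of Theorem 1 holds for all regular pairs if and only if the basis satisfies (A).

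**Theorem 4.** *If* (A) *fails, there is $b\in\mathcal B_*$ such that, for any $\varepsilon_N\to0$,*
$$\liminf_{N\to\infty}\delta(W_{1,b})/\Delta(1,b)<1.$$

We say that $b$ has *length* $m$ if $b_m>0=b_{m+1}$. This is the parametric case, and for it we assume $N\varepsilon_N\to\infty$.

**Theorem 5.** (a) *Let* (A) *hold, and let $t_N\to\infty$ arbitrarily slowly. There is an estimator $f^{**}$ that is asymptotically minimax on all sets of Corollary 1 with $t_N=o(M)$. It is also asymptotically minimax on every $W_{g,b}$ such that $b$ has finite length $m$, $g\in W_b^\circ$ and $c_m(g)\ne0$.*

(b) *Neither $t_N=o(M)$ nor $c_m(g)\ne0$ can be omitted. Let $b^0$ have length $m$, let $g\in W_{b^0}^\circ$, and let $\hat f$ be asymptotically minimax on $W_{g,b^0}$. Then*
$$\delta(\hat f,W_{g,b})/\delta(W_{g,b})\to\infty$$
*for every $b\ge b^0$ of finite length greater than $m$, and for some $b\ge b^0$ in $\mathcal B$ with $M/N=o(\varepsilon_N)$.*

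**3. Proof.**

**3.1. Auxiliary results.** Throughout, $N$ is large. If $g\in W_b^\circ$, then for some $\lambda>1$,
$$1-\frac1\lambda\le g\le1+\frac{C_1-1}\lambda<C_1,\qquad\|Q_kg\|^2\le\frac{b_k}{\lambda^2}\quad(k\ge1).\tag{5}$$
Fix an integer $r$ with $1/r\le g\le r$. The spectra of $T_n(g)$ and $\Gamma_n(g)$ lie in $[1/r,r]$. Moreover,
$$\Gamma_n(g)\le T_n(g),\tag{6}$$
since $p^\top\Gamma_n(g)p=\sup_{y\in V_n}\int(2py-y^2/g)\,d\mu\le\int p^2g\,d\mu$.

**Lemma 1.** *Let $\Gamma$ and $\Gamma'$ have spectra in $[1/r,r]$.*

(a) *The minimum of $\sup_{S\in\mathcal S_n(b)}\Psi(A,S,\Gamma)$ over $|A|\le r$ is attained at a unique $A$ and equals $\Phi_n(\Gamma,b)$. Infinite values of $b_k$ are allowed.*

(b) $|\phi(S,\Gamma)-\phi(S,\Gamma')|\le r^2|\Gamma-\Gamma'|_1/N$.

(c) *We have $\phi(tS,\Gamma)\ge t\phi(S,\Gamma)$ for $0\le t\le1$. For $\Lambda>0$, the matrix $S_\Lambda=S(I+NS/\Lambda)^{-1}$ satisfies*
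$$S_\Lambda\le S,\qquad S_\Lambda\le\Lambda I/N,\qquad\phi(S,\Gamma)\le(1+r/\Lambda)\phi(S_\Lambda,\Gamma).$$

(d) *If $b\in\mathcal B_*$ and $n\ge M$, then $M/((1+r)N)\le\Phi_n(\Gamma,b)\le(r+2)M/N$.*

P r o o f. The minimizer in (2) is
$$S(S+\Gamma/N)^{-1}=\Gamma^{1/2}\tilde S(\tilde S+I/N)^{-1}\Gamma^{-1/2},\qquad\tilde S=\Gamma^{-1/2}S\Gamma^{-1/2}.$$
Its norm is at most $r$, which gives (b). The function $\Psi$ is linear in $S$ and strictly convex in $A$, and $\{|A|\le r\}$ is compact. So (a) follows from the minimax theorem [21].

The first assertion of (c) is clear from (2). For the rest we may assume $S>0$. Then $\phi(S,\Gamma)=\operatorname{tr}(S^{-1}+N\Gamma^{-1})^{-1}$, and we use $S_\Lambda^{-1}=S^{-1}+NI/\Lambda$ and $I\le r\Gamma^{-1}$.

For (d), let $P$ be the projection onto $V_M$. Take $S=P/N$ for the lower bound and $A=P$ for the upper bound. ∎

**Lemma 2.** (a) *Under* (A) *the sequence $\kappa_n$ is uniformly integrable. Consequently, $\sup_nn^{-1}\mathbf E|T_n(h_N)|_1\to0$ for any uniformly bounded random functions $h_N$ with $\mathbf E\|h_N\|^2\to0$.*

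(b) *Under* (B)*, $|T_n(g)-\Gamma_n(g)|_1=o(n)$.*

P r o o f. For measurable $E$ and any $t>0$,
$$\int_E\kappa_n\,d\mu=\mathbf E\|G_n\mathbf I_E\|^2\le2t^2\mu(E)+2e_n(t).$$
This proves uniform integrability. The rest of (a) follows from $|T_n(h)|_1\le n\int|h|\kappa_n\,d\mu$.

Let $P$ be the projection of $L_2$ onto $V_n$. As operators on $V_n$,
$$\Gamma_n(g)-T_n(g)=\Gamma_n(g)\,Pg^{-1}(I-P)gP.$$
By (B), $|(I-P)gP|_2^2\le\|g\|^2+o(n)$. Now use $|\cdot|_1\le\sqrt n\,|\cdot|_2$. ∎

For an integer $R\ge2$, put
$$n_R=\max\{k\le RM:\ b_k\ge M/(RN)\},$$
so that $M\le n_R\le RM$. We write $\eta_R$ for quantities that do not depend on $N$ and tend to zero as $R\to\infty$. Also put
$$\Theta(A)=\sup_{S\in\mathcal S_n(b)}\operatorname{tr}(I-A)S(I-A)^\top.$$

**Lemma 3.** *Let $b\in\mathcal B_*$ and $n=n_R$. Suppose that $|A|\le r$ and $|A|_2^2+N\Theta(A)\le CM$, with $C$ independent of $R$. Let $H:Q_{n+1}L_2\to V_n$ be linear with $|H|\le r^2$, and let $H=0$ if $b\notin\mathcal B$. If random elements $\theta\in V_n$ and $\vartheta\in Q_{n+1}L_2$ satisfy $\mathbf E\|Q_k(\theta+\vartheta)\|^2\le b_k$ for all $k$, then*
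$$\mathbf E\|(I-A)\theta-AH\vartheta\|^2+\mathbf E\|\vartheta\|^2\le\Theta(A)+\eta_RM/N.$$

P r o o f. If $n<RM$, then $b_{n+1}<M/(RN)$. If $n=RM$ and $b\in\mathcal B$, then $b_{n+1}\le b_{\lfloor R/2\rfloor(M+1)}\le\eta_RM/N$ by (1). In both cases the triangle inequality suffices, because $\mathbf E\theta\theta^\top\in\mathcal S_n(b)$.

In the remaining case $n=RM$ and $H=0$. The matrix $\mathbf E\theta\theta^\top+n^{-1}\mathbf E\|\vartheta\|^2I$ belongs to $\mathcal S_n(b)$. Hence
$$\mathbf E\|(I-A)\theta\|^2+n^{-1}|I-A|_2^2\,\mathbf E\|\vartheta\|^2\le\Theta(A).$$
Here $n^{-1}|I-A|_2^2\ge1-2\sqrt{C/R}$ and $\mathbf E\|\vartheta\|^2\le2M/N$. ∎

**Corollary 2.** *For a regular pair and $n=n_R$,*
$$0\le\Delta(g,b)-\Phi_n(\Gamma_n(g),b)\le(\eta_R+o(1))M/N.$$
*The same bounds hold for $\Delta_0(a,b)-\Phi_n(aI,b)$ if $a\in[1/r,r]$.*

P r o o f. Padding $S$ with zeros in (2) shows that $\Phi_m(\Gamma_m(g),b)$ is nondecreasing in $m$. So let $m>n$ and $S\in\mathcal S_m(b)$. Take $A$ from Lemma 1(a) for $\Gamma_n(g)$. It satisfies the assumptions of Lemma 3 by Lemma 1(d).

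Put $w=1/g$ if $b\in\mathcal B$, and $w=1$ otherwise. Multiply the first $n$ rows of $T_m(w)$ on the left by $T_n(w)^{-1}$, and write the result as $(I\ \ H)$. In the first case $(I\ \ H)\Gamma_m(g)(I\ \ H)^\top=\Gamma_n(g)$. In the second case $H=0$, and this product is at most $T_n(g)$ by (6).

Substitute into $\Psi(\cdot,S,\Gamma_m(g))$ the matrix whose first $n$ rows are $(A\ \ AH)$ and whose other rows vanish. Apply Lemma 3 to a centered vector with covariance $S$, and in the second case use Lemma 2(b). This gives
$$\phi(S,\Gamma_m(g))\le\Theta(A)+N^{-1}\operatorname{tr}A\Gamma_n(g)A^\top+(\eta_R+o(1))M/N$$
uniformly in $m$ and $S$, which is the first claim.

Diagonal choices of $A$ show that $\phi(S,aI)\le\sum_jaS_{jj}/(NS_{jj}+a)$, with equality for diagonal $S$. Thus $\Delta_0(a,b)=\sup_m\Phi_m(aI,b)$, and the same argument applies with $H=0$. ∎

For the lower bound we project a Gaussian vector onto the parameter set. The resulting prior may be singular, so we apply the van Trees argument [8] to the Gaussian vector itself.

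**Lemma 4.** *Let $g_0$ be a bounded d.d., let $D\subset V_n$ be compact and convex, and let $0<\tau<1$. Suppose that $g_0+p\ge(1-\tau)g$ for all $p\in D$. Let $Z$ be centered Gaussian with covariance $S\le\Lambda I/N$, and put $\rho^2=\mathbf E\operatorname{dist}^2(Z,D)$. Then*
$$\big(\delta(g_0+D)^{1/2}+\rho\big)^2\ge(1-\tau)\phi(S,\Gamma_n(g))-2r\Lambda(\operatorname{tr}S)^{3/4}\rho^{1/2}.$$

P r o o f. By continuity we may assume $S>0$. The metric projection $\Pi$ onto $D$ is the 1-Lipschitz gradient of a convex function. Hence its derivative $\Pi'$ exists a.e., is symmetric, and satisfies $0\le\Pi'\le I$.

Write $Z=S^{1/2}\xi$, and given $\xi$ draw the sample from $f_\xi=g_0+\Pi(Z)$. It suffices to consider estimators $\hat f=g_0+\hat Z$ with $\hat Z\in D$. For them
$$(\mathbf E\|\hat Z-Z\|^2)^{1/2}\le\delta(\hat f,g_0+D)^{1/2}+\rho.$$
The gradient in $\xi$ of the logarithm of the joint density is
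$$\sigma=-\xi+S^{1/2}\Pi'(Z)\sum_t\frac{\mathbf u(X_t)}{f_\xi(X_t)}.$$
Integration by parts gives $\mathbf E(\hat Z-Z)\sigma^\top=S^{1/2}$. Put $J=T_n(1/g)$ and $\bar J=\mathbf E\,\Pi'J\Pi'$. The terms of the last sum are conditionally independent and centered, so
$$\mathbf E\sigma\sigma^\top\le(1-\tau)^{-1}(I+NS^{1/2}\bar JS^{1/2}).$$
By the matrix Cauchy–Schwarz inequality,
$$\mathbf E\|\hat Z-Z\|^2\ge(1-\tau)\operatorname{tr}\big[S(I+NS^{1/2}\bar JS^{1/2})^{-1}\big].$$
By the resolvent identity, this trace differs from $\phi(S,\Gamma_n(g))$ by at most $\Lambda|S^{1/2}(J-\bar J)S^{1/2}|_1$.

Put $E=I-\Pi'(Z)$. Since $J-\Pi'J\Pi'=EJ+\Pi'JE$,
$$|S^{1/2}(J-\bar J)S^{1/2}|_1\le2r(\operatorname{tr}S)^{1/2}\,\mathbf E|ES^{1/2}|_2.$$
Finally, $E^2\le E$, and a second Gaussian integration by parts yields
$$\mathbf E|ES^{1/2}|_2^2\le\mathbf E\operatorname{tr}SE=\mathbf E\,Z^\top(Z-\Pi(Z))\le(\operatorname{tr}S)^{1/2}\rho.\qquad∎$$

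**Lemma 5.** *For each d.d. $f\le C_1$ there is a random variable $\zeta\ge0$ with $\mathbf P\{\zeta>y\}\le e^{-y}$ such that, for all $\eta\in(0,\frac12]$,*
$$\|f^*-f\|^2\le(1+8\eta)\min_\alpha\big(\|f_\alpha-f\|^2+\pi_\alpha\big)+\frac{C(1+\zeta)^2}{\eta^3N}.$$

P r o o f. Put $\ell_\alpha=\|f_\alpha-f\|^2+\pi_\alpha$. There are at most $\exp(Cj^3)$ pairs of labels whose larger level is $j$. Both estimators of such a pair are independent of the observations in $D_j$, because the subsamples are nested. Their difference is bounded by $j$, and its variance under $f$ is at most $C_1\|f_\alpha-f_{\alpha'}\|^2$.

Bernstein's inequality and a union bound over all pairs therefore give a variable $\zeta$ with the stated tail such that
$$|\mathcal T(\alpha,\alpha')-\ell_\alpha+\ell_{\alpha'}|\le C\|f_\alpha-f_{\alpha'}\|\sqrt{\frac{j(j^3+\zeta)}N}+\frac{Cj^2(j^3+\zeta)}N.$$
The right side is at most
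$$\eta\big(\|f_\alpha-f\|^2+\|f_{\alpha'}-f\|^2\big)+\frac{Cj^5(1+\zeta)}{\eta N}\le\eta(\ell_\alpha+\ell_{\alpha'})+z,\qquad z=\frac{C(1+\zeta)^2}{\eta^3N}.$$
If $\alpha_0$ minimizes $\ell_\alpha$, then
$$(1-\eta)\ell_{\hat\alpha}-(1+\eta)\ell_{\alpha_0}-z\le\mathcal T(\hat\alpha,\alpha_0)\le\max_{\alpha'}\mathcal T(\alpha_0,\alpha')\le2\eta\ell_{\alpha_0}+z.$$
Rearranging proves the lemma. ∎

**Lemma 6.** *Let $(g,b)$ be regular, let* (B) *hold, and let $n^{-1}\operatorname{tr}T_n(g)\to a$. Then $\Delta(g,b)\sim\Delta_0(a,b)$.*

P r o o f. Let $n=n_R$. Split $\{1,\dots,n\}$ into a fixed number $L$ of consecutive blocks of length $n/L+O(1)$. Let $T$ be the block-diagonal part of $T_n(g)$. Condition (B) at the ends of the blocks gives $|T_n(g)-T|_2^2=o(n)$. By Lemma 2(b), $|\Gamma_n(g)-T|_1=o(n)$.

Let $(\Gamma,\Gamma')$ be $(T,aI)$ or $(aI,T)$. All diagonal blocks $\Gamma_{(l)}$ and $\Gamma'_{(l)}$ have trace $an/L+o(n)$. Let $S\in\mathcal S_n(b)$ have block traces $\sigma_1,\dots,\sigma_L$, and put $\sigma_{L+1}=0$. The block-diagonal matrix $S'$ with blocks $\sigma_{l+1}\Gamma'_{(l)}/\operatorname{tr}\Gamma'_{(l)}$ belongs to $\mathcal S_n(b)$. With $\psi(x,y)=xy/(Nx+y)$ we have
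$$\phi(S,\Gamma)\le\sum_l\psi(\sigma_l,\operatorname{tr}\Gamma_{(l)}),\qquad\phi(S',\Gamma')=\sum_l\psi(\sigma_{l+1},\operatorname{tr}\Gamma'_{(l)}).$$
The inequality comes from taking $A$ scalar on each block. The function $\psi$ is at most $y/N$ and is $N^{-1}$-Lipschitz in $y$. Hence
$$|\Phi_n(T,b)-\Phi_n(aI,b)|\le(a/L+o(1))\,n/N.$$
Apply Lemma 1(b), (d) and Corollary 2, and let $N$, $L$ and $R$ tend to infinity in this order. ∎

The next criterion uses Šidák's inequality in the manner of Gluskin [9].

**Proposition 1.** *Suppose that for every $\eta>0$ there is $C_\eta$ with the following property. For all large $n$ there are a subspace $E\subset V_n$ of codimension at most $\eta n$ and a set $\mathcal X\subset K$ of at most $C_\eta n$ points such that*
$$\|p\|_\infty\le C_\eta\max_{\mathcal X}|p|\le C_\eta^2\sqrt n\,\|p\|,\qquad p\in E.$$
*Then* (A) *holds.*

P r o o f. Let $G$ be the projection of $G_n$ onto $E$. The variance of $G(x)$ is at most $C_\eta^2$ for $x\in\mathcal X$. Šidák's inequality [19] for centered Gaussian vectors states that
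$$\mathbf P\{\max_{\mathcal X}|G|\le t\}\ge\prod_{x\in\mathcal X}\mathbf P\{|G(x)|\le t\}.$$
The product is at least $e^{-\eta n}$ for a suitable $t=t(\eta)$.

For a standard Gaussian vector $\xi$ and a Borel set $U$, Talagrand's transportation inequality [22], applied to the law of $\xi$ given $\xi\in U$, gives $\mathbf E\operatorname{dist}^2(\xi,U)\le-2\ln\mathbf P\{\xi\in U\}$. With $\xi=\sqrt n\,G$ we get $\mathbf E\operatorname{dist}^2(G,E\cap C_\eta tU_n)\le2\eta$. Since $\mathbf E\|G_n-G\|^2\le\eta$, it follows that $e_n(C_\eta t)\le3\eta$. ∎

**3.2. Proof of the main results.**

P r o o f o f T h e o r e m 1. The order of $\Delta(g,b)$ follows from Lemma 1(d). The upper bound is contained in Theorem 2, proved below. For the lower bound, fix $R$, $\Lambda\ge1$ and $\tau\in(0,1)$, and let $n=n_R$.

Let $S^0$ attain $\Phi_n(\Gamma_n(g),b)$. Put $S=(1-\tau)S^0_\Lambda$ and $\bar b_k=\min(b_k,\Lambda n/N)$. For $k\le n$,
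$$\sum_{j\ge k}S_{jj}\le(1-\tau)\bar b_k,\qquad\bar b_k\ge M/(RN).\tag{7}$$
By (5) there is $\tau'>0$ such that all functions within uniform distance $2\tau'$ of $g$ lie between $(1-\tau)g$ and $C_1$. Define
$$D=\{p\in\tau'U_n:\ \|Q_kp\|^2\le\bar b_k\text{ for all }k\le n\}.$$

Choose $L$ with $1/\lambda+\sqrt{\Lambda R/L}\le1$. Put $l=\min\{k:b_k\le LM/N\}$ and $g_0=(g)_{l-1}$. Since $l\to\infty$, we have $\|g_0-g\|_\infty\le\tau'$. Let $p\in D$. For $k\ge l$ we have $\|Q_k(g_0+p)\|^2=\|Q_kp\|^2\le b_k$. For $k<l$, by (5),
$$\|Q_k(g_0+p)\|\le\sqrt{b_k}/\lambda+\sqrt{\Lambda RM/N}\le\sqrt{b_k}.$$
Also $\|g_0+p-g\|^2=O(M/N)\le\varepsilon_N$. Hence $g_0+D\subset W_{g,b}$.

We now show that $\rho^2=o(M/N)$ in Lemma 4. Let $Z'$ be the metric projection of $Z$ onto $\tau'U_n$. Since $S\le\Lambda I/N$, the vector $\sqrt{\Lambda n/N}\,G_n$ is distributed as the sum of $Z$ and an independent centered vector. The squared distance to a convex set is convex. By Jensen's inequality and (A),
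$$\mathbf E\|Z-Z'\|^2\le\frac{\Lambda n}N\,e_n\Big(\tau'\sqrt{N/(\Lambda n)}\Big)=o(M/N).$$
By (7) and Gaussian concentration,
$$\mathbf P\Big\{\|Q_kZ\|>(1-\tau/4)\bar b_k^{1/2}\text{ for some }k\le n\Big\}\le RM\exp\Big(-\frac{\tau^2M}{32R\Lambda}\Big)\to0.$$
These two bounds and (7) imply $\mathbf P\{Z'\notin D\}\to0$. As $0\in D$ and $\mathbf E\|Z\|^4\le3(\Lambda n/N)^2$, we obtain
$$\rho^2\le\mathbf E\|Z-Z'\|^2+\mathbf E\|Z\|^2\mathbf I_{\{Z'\notin D\}}=o(M/N).$$

Lemmas 4 and 1(c) now give
$$\delta(W_{g,b})\ge\frac{(1-\tau)^2}{1+r/\Lambda}\,\Phi_n(\Gamma_n(g),b)-o(M/N).$$
Apply Corollary 2, and let $\tau\to0$ and $\Lambda,R\to\infty$. ∎

P r o o f o f T h e o r e m 2. Fix $R$. By Lemma 5 and Corollary 2 it suffices to find a nonrandom label $\alpha$ with $\pi_\alpha=o(M/N)$ and
$$\mathbf E\|f_\alpha-f\|^2\le\Phi_n(\Gamma_n(g),b)+(\eta_R+o(1))M/N,\qquad n=n_R.\tag{8}$$

Take this $n$, the level $j=\lceil\log_2n\rceil$, and the integer $r$ fixed after (5). Then $j\to\infty$, $N_j\sim N$ and $\pi_\alpha=o(M/N)$. Take $w=1/h$ if $b\in\mathcal B$, and $w=1$ otherwise. Let $\tilde b_k$ be the least element of (3) that is not smaller than $b_k$.

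For $k\le n$ we have $Nb_k\ge M/R\ge1$. So either $\tilde b_k\le(1+1/j)b_k$ or $b_k>4^j/N$. If $S\in\mathcal S_n(\tilde b)$ and $\Lambda=2^j$, then $\operatorname{tr}S_\Lambda\le4^j/N$, and therefore $S_\Lambda/(1+1/j)\in\mathcal S_n(b)$. By Lemma 1(a), (c), the matrix $A$ of our label satisfies
$$\Theta(A)+N^{-1}\operatorname{tr}A\Gamma A^\top\le\Phi_n(\Gamma,\tilde b)\le(1+1/j)(1+r2^{-j})\Phi_n(\Gamma,b).\tag{9}$$
By Lemma 1(d), it meets the assumptions of Lemma 3.

Write $f=1+\theta+\vartheta$, where $\theta\in V_n$ and $\vartheta=Q_{n+1}f$. Given the observations in $D_0$, the mean of $Y$ is $\theta+H\vartheta$, where
$$H\vartheta=T_n(w)^{-1}\int w\mathbf u\vartheta\,d\mu.$$
Here $|H|\le r^2$, and $H=0$ if $w=1$. Under both options the conditional covariance of $Y$ is at most
$$N_j^{-1}\big[\Gamma+T_n(w)^{-1}T_n(w^2(f-h))T_n(w)^{-1}\big].$$

We have $\mathbf E\|\hat g-f\|^2\le C_1N^{-1/4}+b_{\lfloor N^{1/4}\rfloor+1}\to0$ and $\|h-g\|\le\|\hat g-g\|$. Hence $\mathbf E\|h-g\|^2$ and $\mathbf E\|h-f\|^2$ tend to zero. By Lemma 2,
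$$\mathbf E|T_n(w^2(f-h))|_1=o(n),\qquad\mathbf E|\Gamma-\Gamma_n(g)|_1=o(n).\tag{10}$$
For the second relation we use $|\Gamma_n(h)-\Gamma_n(g)|_1\le r^2|T_n(1/h-1/g)|_1$ when $b\in\mathcal B$, and Lemma 2(b) otherwise.

Truncation to $[0,j]$ does not increase the loss once $j\ge C_1$. By Lemma 3 and the first relation in (10),
$$\mathbf E\|f_\alpha-f\|^2\le\mathbf E\big[\Theta(A)+N_j^{-1}\operatorname{tr}A\Gamma A^\top\big]+(\eta_R+o(1))M/N.$$
Now (9), Lemma 1(b) and the second relation in (10) give (8). ∎

P r o o f o f T h e o r e m 3. Let $\nu$ be the product arcsine distribution, so that $a_g=\int g\,d\nu$. By assumption $d\mu\ge\omega\,d\nu$ with $\omega>0$ a.e. Let $k=\deg u_n$, and let $\mathcal P_k$ be the space of polynomials of degree at most $k$. Its dimension $m$ satisfies $m\sim n$.

Products of Chebyshev polynomials form a $\nu$-orthonormal basis of $\mathcal P_k$ bounded by $2^{d/2}$. In this basis let $B(h)$ and $B_0(h)$ be the Gram matrices of $h\,d\mu$ and $h\,d\nu$, and put $B=B(1)$. For $c>0$,
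$$\operatorname{tr}B\le2^dm,\qquad B\ge2c\big(I-B_0(\mathbf I_{\{\omega<2c\}})\big),\qquad\operatorname{tr}B_0(\mathbf I_{\{\omega<2c\}})\le2^dm\,\nu\{\omega<2c\}.$$
So for every $\eta>0$ there is $c$, independent of $k$, such that at most $\eta m$ eigenvalues of $B$ lie outside $[c,1/c]$. Let $F$ be the spectral subspace of $B$ for this interval. For $p\in F$,
$$\|p\|_\infty^2\le2^dm\int p^2d\nu\le2^dm\,\|p\|^2/c.$$

A univariate polynomial of degree at most $k$ is bounded on $[-1,1]$ by $\sqrt2$ times its maximum modulus at the $2k$ Chebyshev nodes [7]. Proposition 1, with $E=F\cap V_n$ and the product grid of $(2k)^d$ nodes, now gives (A).

By Lemma 6 and Theorems 1 and 2, it remains to prove (B) and
$$n^{-1}\operatorname{tr}T_n(g)\to\int g\,d\nu\tag{11}$$
for bounded $g$. Limits of type (11) are well known (see [20] for $d=1$, and [3]), and we include a direct proof. Any bounded $g$ is a limit in $L_2(\mu+\nu)$ of uniformly bounded polynomials. Since the $\kappa_n$ are uniformly integrable, it suffices to prove both statements for a polynomial $h$ of fixed degree $q$.

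For all but $o(n)$ indices $i\le n$ we have $\deg(hu_i)<k$, so that $Q_{n+1}(hu_i)=0$. Each remaining term in (B) is at most $\|h\|_\infty^2$. This proves (B).

Next, $B(h)p=BB_0(h)p$ for $p\in\mathcal P_{k-q}$. Therefore the matrices
$$X=B^{-1/2}B(h)B^{-1/2}\qquad\text{and}\qquad X'=B^{1/2}B_0(h)B^{-1/2}$$
differ by a matrix of rank $o(m)$. Their compressions to $F$ have bounded norms, so the traces of these compressions differ by $o(m)$. The compressions of $X'$ and $B_0(h)$ to $F$ have equal traces, because $F$ is invariant under $B$. Also $|X|,|B_0(h)|\le\|h\|_\infty$. Hence
$$|\operatorname{tr}X-\operatorname{tr}B_0(h)|\le2\eta m\|h\|_\infty+o(m).$$
Here $\operatorname{tr}X=\sum_{i<m}\int u_i^2h\,d\mu=\operatorname{tr}T_n(h)+o(n)$. By the identity $2\cos^2y=1+\cos2y$, a diagonal entry of $B_0(h)$ equals $\int h\,d\nu$ whenever all its Chebyshev indices exceed $q$. This holds for all but $o(m)$ entries. Letting $\eta\to0$ proves (11). ∎

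P r o o f o f R e m a r k 2. Condition (A) follows from Proposition 1, with $E$ the even part of $V_n$ and $4n$ Chebyshev nodes. The integrals equal one because $u_k^2$ is even. Further, $n=n_R\sim\ln N$ and $\Delta_0(1,b)\sim N^{-1}\ln N$.

On even functions the weight $1/g$ acts as its even part $(1-\epsilon^2x^2)^{-1}$. By the argument for (6), the inverse of the even block of $T_n(1/g)$ has trace at most $(1-\epsilon^2/2+o(1))n$. The other $o(n)$ rows and columns change the trace of the inverse by $o(n)$, by eigenvalue interlacing. Now use $\Phi_n(\Gamma,b)\le N^{-1}\operatorname{tr}\Gamma$ and Corollary 2. ∎

P r o o f o f T h e o r e m 4. There are $e_0>0$ and a subsequence of indices $n$ along which $e_n(t)>e_0$ eventually, for each fixed $t$. The $\kappa_n$ are bounded in $L_1$. By the subsequence splitting lemma [1, §5.2], along a further subsequence there are sets $E_n$ with $\mu(E_n)\to0$ such that the functions $\kappa_n\mathbf I_{K\setminus E_n}$ are uniformly integrable. We may assume that their integrals converge to some $v\le1$.

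Put $n_0=0$ and $m_1=1$. Given $m_i$, choose $n_i>in_{i-1}$ in our subsequence so that
$$m_i\,\mu(E_{n_i})\le1/i,\qquad e_{n_i}(4C_1\sqrt{m_i})>e_0.$$
Then choose an integer $m_{i+1}>im_i$ so large that, for all d.d.'s $f\le C_1$,
$$\|f-(f)_{n_i}\|^2\le1/m_{i+1}\quad\Longrightarrow\quad\|(f)_{n_i}-1\|_\infty\le C_1.\tag{12}$$
This is possible by compactness in $V_{n_i}$. Indeed, as the residual tends to zero, every limit of the functions $(f)_{n_i}$ takes values in $[0,C_1]$, and $\max(1,C_1-1)<C_1$.

Let $b_k=1/m_i$ for $n_{i-1}<k\le n_i$. Write $n=n_i$ and $m=m_i$, and consider $N=mn$ as $i\to\infty$. The choice $S=I/N$ gives $\Delta(1,b)\ge1/(2m)$.

For $f\in W_{1,b}$ put $\theta=(f)_n-1$. Let $P$ be the projection onto $V_{n_{i-1}}$, and define
$$Y=\frac1N\sum_t(\mathbf u\mathbf I_{K\setminus E_n})(X_t)-\int_{K\setminus E_n}\mathbf u\,d\mu,\qquad\tilde\theta=\tfrac12(I+P)Y.$$
By construction, the quantities $\|\mathbf EY-\theta\|^2$, $\mathbf E\|P(Y-\mathbf EY)\|^2$ and $\|Q_{n+1}f\|^2$ are $o(1/m)$, while $\|(I-P)\theta\|^2\le1/m$. Uniform integrability and $\varepsilon_N\to0$ give $\mathbf E\|Y-\mathbf EY\|^2\le(v+o(1))/m$. Hence
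$$\mathbf E\|1+\tilde\theta-f\|^2\le\frac{1+v+o(1)}{4m}.\tag{13}$$
This proves the theorem if $v<1$.

Let $v=1$. Then the $\kappa_n$ themselves are uniformly integrable along the subsequence, and we take $E_n=\emptyset$. By (12), both $\theta$ and $P\theta$ lie in $C_1U_n$. Projecting $\tilde\theta$ onto $C_1U_n$ lowers its squared error by at least $\operatorname{dist}^2(\tilde\theta,C_1U_n)$. Put $F(x)=\operatorname{dist}^2(x,4C_1\sqrt m\,U_n)$. Since $\frac12(I+P)\theta\in C_1U_n$,
$$\operatorname{dist}(\tilde\theta,C_1U_n)\ge\frac{F(\sqrt m\,(Y-\theta))^{1/2}}{2\sqrt m}-\frac{\|P(Y-\theta)\|}2.$$
As $\mathbf EF(G_n)>e_0$, the projection improves (13) by at least $(e_0-o(1))/(4m)$, provided that
$$\mathbf EF(\sqrt m\,(Y-\theta))-\mathbf EF(G_n)\to0.\tag{14}$$

We prove (14) by Lindeberg's method. The function $F$ is convex with a 2-Lipschitz gradient. For $s>0$ put $F_s(x)=\mathbf EF(x+\sqrt s\,G_n)$. Then $0\le F_s-F\le s$ and $|F_s''|\le2$. The total variation bound for Gaussian shifts gives
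$$|F_s''(x)-F_s''(y)|\le2\min\big(1,\sqrt{n/s}\,\|x-y\|\big).$$
We have $\sqrt m\,(Y-\theta)=N^{-1/2}\sum_tz_t$ with $z_t=n^{-1/2}(\mathbf u(X_t)-\theta)$. Replace the $z_t$ one at a time by independent copies of $G_n$. By Taylor's formula, the total change in $\mathbf EF_s$ is at most
$$\frac{|T_n(f-1)-\theta\theta^\top|_1}n+\sum_{z\in\{z_1,G_n\}}\mathbf E\,\|z\|^2\min\Big(1,\frac{\|z\|}{\sqrt{sm}}\Big).$$
The first term tends to zero as in Lemma 2(a). The second tends to zero because $\|G_n\|^2$ and $\|z_1\|^2\le2\kappa_n(X_1)+2C_1/n$ are uniformly integrable. Letting $s\to0$ proves (14). ∎

P r o o f o f T h e o r e m 5. Let $\tilde f_m=1+\mathbf u^\top Y$, where $Y$ is given by (4) with $n=m$ and is computed from all observations outside $D_0$. Here $w=1/h$, and $h$ is $(\hat g)_m$ truncated to $[1/\ln N,\ln N]$.

Let $b$ have length $m$, let $g\in W_b^\circ$ and let $f\in W_{g,b}$. Then $Y$ is conditionally unbiased. All norms on $V_m$ are equivalent, so Chebyshev's inequality gives $\|h-g\|_\infty=o(1)$ outside an event of probability $O(N^{-1/4})$. On that exceptional event the terms averaged in $Y$ are bounded by $C\ln^2N$. It follows that
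$$N\mathbf E\|\tilde f_m-f\|^2\le\operatorname{tr}\Gamma_m(g)+o(1),\qquad N^2\mathbf E\|\tilde f_m-f\|^4\le C.\tag{15}$$
Apply Lemma 4 with $g_0=g$, $S=\Lambda I/N$ and $D$ the ball of radius $\sqrt{\varepsilon_N}$ in $V_m$. Letting $\Lambda\to\infty$ and $\tau\to0$, we recover the classical relation
$$N\delta(W_{g,b})\to\operatorname{tr}\Gamma_m(g).\tag{16}$$

(a) We may assume $t_N=o(N)$. Put $f^{**}=\tilde f_l$ for the least $l\le N$ with $N\|\tilde f_l-f^*\|^2\le t_N$. If there is no such $l$, put $f^{**}=f^*$. Since $\|f^{**}-f^*\|^2\le t_N/N$, the assertion for $t_N=o(M)$ follows from Corollary 1.

In the parametric case let $\chi=N\max(\|f^*-f\|^2,\|\tilde f_m-f\|^2)$. Apply Lemma 5 to a label of fixed level $j\ge C_1$ with $n=m$, $r=1$ and $\tilde b\equiv\infty$. This label gives the truncated projection estimator. Together with (15), we get $\mathbf E\chi^2\le C$.

If $\chi\le t_N/4$, then $l=m$ passes the test. No $l<m$ passes it, because $\|\tilde f_l-f\|\ge|c_m(f)|\to|c_m(g)|>0$. If $\chi>t_N/4$, then $N\|f^{**}-f\|^2\le9\chi$. Hence
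$$N\mathbf E\|f^{**}-f\|^2\le\operatorname{tr}\Gamma_m(g)+o(1)+C/t_N,$$
and (16) completes the proof of (a).

(b) Relation (16) for $b^0$ remains true with $\varepsilon_N/2$ in place of $\varepsilon_N$. So there are $f_N\in W_{b^0}$ with
$$\|f_N-g\|^2\le\varepsilon_N/2,\qquad N\mathbf E_{f_N}\|(\hat f)_m-f_N\|^2\ge\operatorname{tr}\Gamma_m(g)-o(1).$$
Since $\hat f$ is asymptotically minimax, $N\mathbf E_{f_N}c_{m+1}^2(\hat f)\to0$. Thus the event $\{N c_{m+1}^2(\hat f)>1\}$ has probability $p_N\to0$ under $f_N$.

Put $f_N'=f_N+x_NN^{-1/2}u_{m+1}$. The likelihood ratio of the samples from $f_N'$ and $f_N$ has second moment at most $\exp(Cx_N^2)$ under $f_N$. Let $x_N\to\infty$ so slowly that $x_N^2\le N\varepsilon_N/2$ and $p_N\exp(Cx_N^2)\to0$. By the Cauchy–Schwarz inequality, the same event has probability $o(1)$ under $f_N'$. Consequently
$$N\mathbf E_{f_N'}\|\hat f-f_N'\|^2\ge(1-o(1))x_N^2.$$

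By (5), $f_N'\in W_{g,b}$ for large $N$ whenever $b\ge b^0$ and $b_{m+1}>0$. If $b$ has finite length, then $N\delta(W_{g,b})=O(1)$, and the claim follows.

For the last assertion, continue $b^0_1,\dots,b^0_m$ by positive terms $b_k\le b_{k-1}/2$. Choose them so small that $b_k<k/N$ for each of the finitely many $N$ with $x_N<k$. Then $b\in\mathcal B$ and eventually $M\le x_N$, so $M/N=o(\varepsilon_N)$. The projection estimator with $M$ terms gives $N\delta(W_{g,b})\le(C_1+2)x_N=o(x_N^2)$. ∎
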